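\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tc}{t_{\mathrm{cov}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{From Cover Time to Minimax: The Finite-Budget Complexity of Coverage in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coverage objectives for reward-free exploration are usually optimized over long-run occupancy measures, although an agent has only one finite trajectory. We ask what can be achieved efficiently with $n$ steps in a known Markov decision process (MDP). The answer is governed by the optimal cover time $\tc$, the expected time that the best policy needs to try all $N$ state--action pairs. We prove that $\tc$ is NP-hard to approximate within any constant factor. The constant-factor algorithms for the asymmetric traveling salesman problem therefore do not extend to random transitions unless $\mathrm{P}=\mathrm{NP}$. Hardness already holds at horizon three, where the best ratio is $(\log\log N)^{\Theta(1)}$ under a standard complexity assumption, with exponent one under the Unique Games Conjecture. A slightly larger budget removes the obstruction. In every communicating MDP, an efficient policy attains any prescribed occupancy measure in all coordinates, up to a relative shortfall of $\widetilde O(\sqrt{\tc/n})$. This rate is optimal up to logarithms, needs no mixing assumption, and holds uniformly from relative entropy to minimax coverage.
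\end{abstract}

\section{Introduction}
A reward-free agent explores in order to collect data that cover the state--action space. This goal is often expressed as a concave function of the long-run occupancy measure~\cite{hazan,tl19}. Gu, Mitra and Javidi~\cite{gmj} organized such objectives into a family $U_\rho$ that runs from relative entropy ($\rho=1$) to minimax coverage ($\rho=\infty$). For a known kernel they gave a Frank--Wolfe method with error $\widetilde O(n^{-1/3})$ after $n$ steps, and they later adapted the approach to model estimation~\cite{kappa,bkappa}. The bound in~\cite{gmj} requires every stationary policy to be ergodic. Its constants grow exponentially in $\rho$, so it does not reach the minimax objective.

With a finite budget, the natural benchmark is the best history-dependent policy~\cite{mutti}. Tarbouriech et al.~\cite{gosprl} collect $B$ prescribed samples in $\widetilde O(BD+D^{3/2}S^2A)$ steps in an unknown MDP with $S$ states, $A$ actions and diameter $D$. They ask whether one can approach the optimal policy for this task. Al-Marjani et al.~\cite{covgame} come within logarithmic factors of a flow bound in episodic MDPs, up to an additive learning cost. Exact optimization of the cover time is NP-hard~\cite{nawaz}, and even PSPACE-hard~\cite{hss}. To our knowledge, the only known limit on approximation was the small constant inherited from the traveling salesman problem. General submodular rewards have nearly logarithmic hardness~\cite{subrl} and LP-based approximations~\cite{rz}. That hardness, however, comes from rewards that couple different states, and it does not apply to separable objectives such as $U_\rho$.

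We prove the following.
\begin{itemize}
\item No constant-factor approximation of the optimal cover time exists unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant multiple of the optimal budget does not allow an efficient policy even to make $U_\rho$ finite (Theorem~\ref{thm:hard}). For efficient algorithms, this answers the question of~\cite{gosprl} in the negative.
\item For every fixed horizon of at least three, the best ratio is $(\log\log N)^{\Theta(1)}$ unless NP has randomized quasi-polynomial algorithms. Under the Unique Games Conjecture (UGC) the exponent is one (Lemma~\ref{lem:double} and Theorem~\ref{thm:hard}).
\item In every communicating MDP, an efficient policy attains the optimal occupancy up to a relative shortfall of $\widetilde O(\sqrt{\tc/n})$, uniformly in $\rho$ and in the weights (Theorem~\ref{thm:alg}). A budget of order $\tc$ is necessary in every MDP.
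\end{itemize}

\section{Preliminaries}

\subsection{Controlled Markov Chain Model}
There are $S\ge2$ states, each with a finite nonempty set of actions. The set $\mathcal E$ of state--action pairs has size $N$. The kernel $P(s'\mid s,a)$ is rational and known, as in~\cite{gmj}. We assume only that the MDP is \emph{communicating}: each state can be reached from each other state under some policy.

An MDP has \emph{horizon $H$} if its states form $H$ layers that are visited cyclically and the first layer is a single state, the \emph{hub}. One pass through the layers is a \emph{round}.

\subsection{Policies}
Policies may be randomized and history-dependent. A policy is \emph{efficient} if it selects each action in time polynomial in the input size and the budget $n$. We write $T_e(n)$ for the number of times that pair $e$ is executed in the first $n$ steps, and $\widehat d(n)=T(n)/n$.

\subsection{Induced Occupancy Measures}
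A vector $x\ge0$ on $\mathcal E$ is a \emph{circulation} if
\[
\sum_a x_{s,a}=\sum_{e}x_eP(s\mid e)\quad\text{for all }s.
\]
Let $|x|$ be the sum of the entries of $x$, and let $\mathcal D$ be the set of circulations with $|x|=1$. These are the invariant state--action distributions of stationary policies. Vector inequalities are coordinatewise.

\subsection{Exploration Objective}
For positive weights $\mu$, the objectives of~\cite{gmj} are
\[
U_1(d)=\sum_e\mu_e\log d_e,\qquad
U_\rho(d)=\sum_e\frac{\mu_e^\rho d_e^{1-\rho}}{1-\rho}\quad(\rho>1).
\]
The loss $V_\rho=((1-\rho)U_\rho)^{1/\rho}$ tends to the minimax loss $V_\infty(d)=\max_e\mu_e/d_e$, and we put $U_\infty=-V_\infty$. We evaluate all of them at $\widehat d(n)$.

\section{A General Budget Scale for Coverage}
Define the \emph{optimal cover time}
\[
\tc=\max_s\,\min_\pi\ \E^\pi_s\bigl[\min\{n:T_e(n)\ge1\text{ for all }e\}\bigr].
\]
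It lies between $\max(N,D)$ and $N(D+1)$. The following lemma relates it to every objective in the family.

\begin{lemma}\label{lem:scale}
Let $\rho\in[1,\infty]$ and $\epsilon\in[0,1)$.

(i) If from every initial state some policy makes $U_\rho(\widehat d(n))$ finite with probability at least $1/2$, then $n\ge\tc/2$.

(ii) If $\widehat d\ge(1-\epsilon)d$, then $V_\rho(\widehat d)\le V_\rho(d)/(1-\epsilon)$ for $\rho>1$, and $U_1(\widehat d)\ge U_1(d)+|\mu|\log(1-\epsilon)$.
\end{lemma}

\begin{proof}
The value $U_\rho(\widehat d(n))$ is finite exactly when every pair has been executed. Restarting every $n$ steps until this happens takes at most $2n$ steps in expectation, which gives (i). Part (ii) follows from monotonicity and scaling.
\end{proof}

\section{Analysis: From Supersequences to Cover Times}

\subsection{Special case: no randomness or no control}
In a deterministic MDP, finding a shortest closed walk through prescribed states or pairs is an asymmetric traveling salesman problem, which has a constant-factor approximation~\cite{stv}. With one action per state, the cover time can be estimated by simulation. For reversible chains it also has a deterministic constant-factor approximation~\cite{dlp}. The hardness below thus needs both control and randomness.

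\subsection{Special case: bounded horizon}
The next bound adapts the doubling argument that Crutchfield et al.~\cite{crutch} used in stochastic scheduling. We include it to show that our lower bound has the right order.

\begin{lemma}\label{lem:double}
In an MDP of horizon $H$, an efficient policy executes all pairs in $O(H\log\log(4N))\,\tc$ expected steps.
\end{lemma}

\begin{proof}
We cover the layers one at a time. Let $\mathcal U$ be the set of pairs of one layer. Let $\mathrm{opt}\le2\tc/H$ be the least expected number of rounds needed to cover it. A round executes exactly one pair of $\mathcal U$, and the achievable laws $p$ of that pair form a convex set. For $R\subseteq\mathcal U$, let $\psi(R)$ be the least $t\ge0$ such that $tp\ge1$ on $R$ for some achievable $p$. This is a linear program. Taking expected counts shows that $\psi(\mathcal U)\le\mathrm{opt}$.

Play the rounds of an optimal policy at the points of a unit-rate Poisson process. Let $\xi_e$ be the intensity accumulated by $e$ up to its first execution. For point processes with continuous compensators and no common jumps, these are independent standard exponential variables~\cite{bn}. By convexity, the elapsed time is at least $\lambda\psi(R_\lambda)$, where $R_\lambda=\{e:\xi_e>\lambda\}$. Hence $\lambda\,\E\psi(R_\lambda)\le\mathrm{opt}$ for every $\lambda$.

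In stage $j=0,1,\dots$, our policy solves the program for the uncovered set $R$. It plays the solution for a Poisson number of rounds with mean $2^j\psi(R)$. Each pair of $R$ survives independently with probability at most $e^{-2^j}$. So before stage $j$, the set $R$ is stochastically contained in $R_{2^j-1}$. The stage takes at most $\min\{2,\,2^jNe^{1-2^j}\}\,\mathrm{opt}$ expected rounds. Summing over stages and layers proves the claim.
\end{proof}

\subsection{Special case: horizon three (hardness)}

\begin{theorem}\label{thm:hard}
The following hold for MDPs of horizon three.

(a) For every constant $C$, approximating $\tc$ within a factor $C$ is NP-hard.

(b) No polynomial-time algorithm achieves $C=(\log\log N)^{0.09}$ unless NP has quasi-polynomial algorithms. Under UGC, the exponent $0.09$ can be replaced by any constant below $1$.

(c) Let $C$ be as in (a) or (b). Suppose that an efficient policy makes $U_\rho(\widehat d(n))$ finite with probability at least $1/2$ whenever $n\ge C\tc$. Then NP has randomized algorithms that run in polynomial or quasi-polynomial time, respectively.
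\end{theorem}

The same proof applies to the time needed to visit all \emph{states}. It starts from a problem about words.

Let $G$ be a loopless digraph on a set $\mathcal V$ of $m\ge2$ vertices. Put $\sigma=m+\mathrm{fvs}(G)$, where $\mathrm{fvs}(G)$ is the least number of vertices whose removal leaves no directed cycle. We define sets $\mathcal X_r$ of words over the alphabet $\mathcal V^r$. The alphabet $\mathcal V^0$ has one letter, and $\mathcal X_0$ consists of that letter and the empty word. Let $u\circ w$ be the word obtained by prefixing the coordinate $u$ to each letter of $w$. Then $\mathcal X_r$ consists of the words
\[
u\circ w\quad\text{and}\quad(u\circ w)(v\circ w'),
\]
where $w,w'\in\mathcal X_{r-1}$, $u$ is any vertex in the first form, and $(u,v)$ is any arc in the second. These words have length at most $k=2^r$. From $|\mathcal X_r|\le m^2|\mathcal X_{r-1}|^2$ we get $|\mathcal X_r|\le(2m^2)^k$.

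We say that a word \emph{contains} its subsequences. The connection between common supersequences and feedback vertex sets is classical~\cite{timk}, and the product above is that of Jiang and Li~\cite{jl}. We need a version that tolerates the deletion of letters.

\begin{lemma}\label{lem:scs}
Some word of length $\sigma^r$ contains all of $\mathcal X_r$. Conversely, let $\mathcal K\subseteq\mathcal V^r$. If $y$ contains every word of $\mathcal X_r$ that avoids $\mathcal K$, then $|y|+2^r|\mathcal K|\ge\sigma^r$.
\end{lemma}

\begin{proof}
Both claims are clear for $r=0$, and we use induction. List a minimum feedback vertex set, then the other vertices in topological order, then the feedback set again. This word has length $\sigma$ and contains every vertex and every arc. Replace each letter $u$ by $u\circ y'$, where $y'$ is the word for $r-1$. This proves the first claim.

For the converse, let $\mathcal K_u$ be the set of letters of $\mathcal K$ with first coordinate $u$. Let $\mathcal Y_u$ be the set of words $u\circ w$, $w\in\mathcal X_{r-1}$, that avoid $\mathcal K$. By induction, a word containing all of $\mathcal Y_u$ has at least
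\[
h_u=\max\{0,\ \sigma^{r-1}-2^{r-1}|\mathcal K_u|\}
\]
letters with first coordinate $u$. Let $p_u$ be the length of the shortest prefix of $y$ that contains all of $\mathcal Y_u$. Call $u$ \emph{single} if the part of $y$ after position $p_u$ does not contain all of $\mathcal Y_u$.

Consider an arc $(u,v)$. Some word of $\mathcal Y_u$ cannot be completed before position $p_u$, and $y$ contains its concatenation with each word of $\mathcal Y_v$. So all of $\mathcal Y_v$ is contained in the part after $p_u$. If $v$ is single, this forces $p_u<p_v$. The single vertices therefore induce an acyclic graph, so there are at most $2m-\sigma$ of them. A single vertex $u$ accounts for at least $h_u$ letters of $y$, and any other vertex for at least $2h_u$. Hence
\[
|y|\ge2\sum_uh_u-(2m-\sigma)\sigma^{r-1}\ge\sigma^r-2^r|\mathcal K|.\qedhere
\]
\end{proof}

A covering task imposes no order on its targets. The next lemma shows that random transitions can create one.

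\begin{lemma}\label{lem:red}
Given $G$ and $r\ge1$, one can construct in time $\exp(k^{O(k)}\log m)$ an MDP of horizon three and an integer $\Omega$ such that:

(i) $\tc\le16\,\Omega\sigma^r$;

(ii) from the hub, every policy leaves some state unvisited for $\Omega\sigma^r/16$ steps with probability at least $4/5$. In particular, $\tc\ge\Omega\sigma^r/20$.
\end{lemma}

\noindent\textit{Proof Outline:}
Each word $w\in\mathcal X_r$ receives a pool of target states, arranged in nested blocks. At the hub the agent chooses a letter. The letter $w_j$ sends \emph{tokens} to random level-$j$ blocks of the pool of $w$, and a token lets the agent visit one target of its choice in that block. A block receives far fewer tokens than it has targets. These tokens suffice only after the lower levels have covered almost everything and so revealed which targets remain. Repeating the lower levels is no substitute, because the token rates grow geometrically with the level. The letters of $w$ must therefore be played in order, and Lemma~\ref{lem:scs} applies. Appendix~\ref{app:red} gives the full proof.

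\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each $\epsilon>0$, it is NP-hard to distinguish graphs with a vertex cover of size at most $(3/4+\epsilon)m$ from graphs whose covers all have size at least $(7/8-\epsilon)m$~\cite{hastad}. Replacing each edge by a $2$-cycle turns vertex covers into feedback vertex sets. So for $\gamma=1.07$, it is NP-hard to distinguish $\sigma\le\sigma_0$ from $\sigma\ge\gamma\sigma_0$, where $\sigma_0$ is given. Under UGC, it is NP-hard to distinguish $\mathrm{fvs}(G)\le\epsilon m$ from $\mathrm{fvs}(G)\ge(1-\epsilon)m$~\cite{svensson}. In that case any constant $\gamma<2$ is allowed.

By Lemma~\ref{lem:red}, the values of $\tc/\Omega$ in the two cases differ by a factor of at least $\gamma^r/320=k^{\log_2\gamma}/320$. A large constant $r$ proves (a).

For (b), let $k$ be the largest power of two with $k\log k\le\log\log m$. The construction then takes time $\exp((\log m)^{O(1)})$, so $\log\log N\le k^{1+o(1)}$. It remains to note that $\log_21.07>0.09$, and that $\log_2\gamma\to1$ as $\gamma\to2$.

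For (c), simulate the policy from the hub with $n=\lceil16C\Omega\sigma_0^r\rceil$. If $\sigma\le\sigma_0$, it covers everything with probability at least $1/2$. If $\sigma\ge\gamma\sigma_0$ and $\gamma^r\ge320C$, this probability is at most $1/5$. Repeated simulation distinguishes the cases.
\end{proof}

\section{Optimization Algorithm}
We now show that a polylogarithmic multiple of $\tc$ is enough to realize any $d\in\mathcal D$. For uncontrolled reversible chains, the analogous statement with a constant multiple is the blanket-time conjecture~\cite{wz}, proved in~\cite{dlp}. Let $o$ be the initial state and let $L=\lceil\log_2S\rceil$.

\subsection{Links Between States}
The stationary policy associated with $d$ may mix slowly or not at all. We supplement it with one \emph{link} per state. A link is a policy with a stopping rule, that is, an option~\cite{options}.

Fix $\tau\ge1$. The linear program $\mathrm{LP}(\tau)$ has nonnegative variables $x^{\rm c},y^u\in\mathbb R^{\mathcal E}$ and $W,F^v\in\mathbb R^{S\times S}$, for all states $u$ and all $v\ne o$. Write $z_u=\sum_vW_{vu}$ and $I^u_v=\sum_ey^u_eP(v\mid e)$. The constraints are:
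\begin{enumerate}
\item $\sum_ay^u_{v,a}=z_u\one\{v=u\}+I^u_v-W_{uv}$ for all $u,v$;
\item $W_{uv}\le I^u_v\le\tau W_{uv}$ for all $u,v$, and $\sum_u|y^u|\le L\tau$;
\item $F^v$ is a unit flow from $o$ to $v$, with $F^v\le W$ and $|F^v|\le2L$;
\item $x^{\rm c}$ is a circulation, with $x^{\rm c}\ge1$ and $|x^{\rm c}|\le\tau$.
\end{enumerate}

\begin{lemma}\label{lem:lp}
$\mathrm{LP}(\tau)$ is feasible whenever $\tau\ge2\tc$.
\end{lemma}

The proof, in Appendix~\ref{app:lp}, cuts an optimal tour at all dyadic scales. This is the decomposition behind the Rademacher--Menshov inequality. Superposing logarithmically many circulations is also the idea of~\cite{fgm}.

Fix a feasible solution. Summing constraint 1 over $v$ gives $\sum_vW_{uv}=z_u$, and constraint 3 then gives $z\ge1$. The link of $u$ starts at $u$. In state $v$ it draws an action with probability proportional to $y^u_{v,a}$. On each arrival at $v$ it stops with probability $W_{uv}/I^u_v\ge1/\tau$.

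The expected counts of this link satisfy a strictly substochastic linear system. By constraint 1, its unique solution is $y^u/z_u$. So the link has mean duration $|y^u|/z_u$ and ends at $v$ with probability $W_{uv}/z_u$.

\subsection{Plans and Phases}
A \emph{task} $i$ is either a pair or a link. It has an origin $s_i$, an end-state law $P_i$, and a mean duration $c_i$. A \emph{plan} is a vector $x\ge0$ on tasks that is balanced:
\[
\sum_ix_i\bigl(g(s_i)-P_ig\bigr)=0\quad\text{for all }g\in\mathbb R^S.
\]
Circulations are plans, and so is $z$ when viewed as a vector on links. Our reference plan is
\[
\bar x=z+x^{\rm c}+L\tau d,\qquad\bar x\ge1,\qquad\langle c,\bar x\rangle\le3L\tau .
\]

A positive plan $x$ defines an irreducible chain on states. At $s$, it runs a task $i$ with origin $s$, chosen with probability $x_i/x(s)$, where $x(s)=\sum_{i:s_i=s}x_i$. The measure $x(\cdot)$ is invariant for this chain. A \emph{phase} of $x$ consists of a Poisson number of excursions of the chain from $o$ back to $o$, with mean $x(o)/2$. Its vector $Y$ of task counts therefore has mean $x/2$.

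For $v\ne o$, let $g^x_v(s)$ be the expected number of visits of the chain to $v$ before it reaches $o$, starting from $s$, divided by $x(v)$. Time zero is included, so $g^x_v(o)=0$. Put $g^x_o=0$ and $\bar g_v=g^{\bar x}_v$.

\subsection{Algorithm Design}
Algorithm~\ref{alg} repeatedly runs about half of its remaining plan and then rebalances what is left. Here $C_1$ is a large universal constant, and $\epsilon$ is rounded up to a multiple of $1/n$. If $\epsilon\ge1$, if a plan fails to be positive, or once the last phase ends, the algorithm acts arbitrarily.

\begin{algorithm}[h]
\caption{Halve and rebalance}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $P$, rational $d\in\mathcal D$, budget $n$, $\delta\in(0,1)$
\State $\tau\gets$ least power of two with $\mathrm{LP}(\tau)$ feasible; form $\bar x$
\State $\eta\gets\lceil200L\ln(150N\ln(2n)/\delta)\rceil$
\State $\epsilon\gets C_1\sqrt{\eta L\tau/n}$
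\State $x\gets(1-\epsilon)nd+\eta\bar x$; \ $\kappa\gets n/(L\tau)+\eta$
\While{$\kappa\ge1600\eta$}
\State Run a phase of $x$ and record the counts $Y$
\State $\phi(v)\gets\sum_iY_i(\bar g_v(s_i)-P_i\bar g_v)$ for all $v$
\State $x_i\gets x_i-Y_i+\bigl(2\lceil\sqrt{\eta\kappa}\,\rceil+\phi(s_i)\bigr)\bar x_i$ for all $i$
\State $\kappa\gets7\kappa/8$
\EndWhile
\State Run a phase of $6400\eta\bar x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} is efficient. In every communicating MDP, with probability at least $1-\delta$, it achieves $\widehat d(n)\ge(1-\epsilon)d$, where
\[
\epsilon=O\Biggl(\log S\,\sqrt{\frac{\tc\log(2N\log(2n)/\delta)}{n}}\Biggr).
\]
\end{theorem}

\noindent\textit{Proof Outline:}
The links keep the Green functions $g^x_v$ small. As a result, a phase executes between one quarter and three quarters of every entry of the plan. The term $\phi$ restores balance exactly, and it is a martingale of size at most $\sqrt{\eta\kappa}$. The added work is a geometric series of total duration $O(\sqrt{\eta L\tau n})$. Appendix~\ref{app:alg} gives the full proof.

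\smallskip
By Lemma~\ref{lem:scale}, taking $d$ optimal (or a rational approximation) gives a loss within a factor $1/(1-\epsilon)$ of the long-run optimum. This holds for every $\mu$ and every $\rho\in(1,\infty]$, with the additive analogue for $\rho=1$.

The rate cannot be improved in general. Consider an uncontrolled two-state chain that switches with probability $p\le1/2$. Here $\tc=1+1/p$. The empirical frequency of a state is asymptotically normal with variance $(1-p)/(4pn)$, so the shortfall has order $\sqrt{\tc/n}$.

\subsection{Core Design Insight}
The links have two roles. They connect the states, at a cost of $\tc$ times a polylogarithm. They also provide slack through which random imbalances can be cancelled. Errors are corrected rather than averaged out, so the slack only has to match the square root of the remaining work. Replanning on a shrinking horizon is familiar from revenue management~\cite{bw}.

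\section{Conclusions}
The optimal cover time is, up to logarithms, the budget at which the whole family $U_\rho$ becomes attainable. Beyond that budget, an efficient policy reaches the long-run optimum at the rate $\widetilde O(\sqrt{\tc/n})$. Within any constant multiple of it, even a finite objective value is intractable, because random outcomes create precedence constraints between actions.

Our bounds on the ratio match up to the exponent for fixed horizon, and the sharp exponent relies on UGC. For general MDPs we do not close the gap between a power of $\log\log N$ and roughly $\log^3N$. The algorithm assumes a known kernel, whereas the hardness also applies to learners.

\appendix

\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}

\subsubsection{Prerequisites}
Let $C_0$ be a large even constant. For $1\le j\le k+1$, put
\[
\lambda_j=(2k)^{j-1}C_0k\lceil\log_2(km)\rceil,\qquad B_j=2^{\lambda_j/2}.
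\]
Let $\Lambda=\sum_j\lambda_j\le2(2k)^k\lambda_1$ and $Q=e^{\lambda_1/20}$. Since $\frac12\ln2-\frac14>0.09$, a sufficiently large universal $C_0$ gives
\begin{equation}\label{eq:par}
|\mathcal X_r|\le\tfrac12B_1,\quad 6\Lambda(2m)^k\le Q,\quad B_je^{-\lambda_j/4}\ge8Q .
\end{equation}

For each nonempty $w=w_1\cdots w_\ell\in\mathcal X_r$, create a \emph{pool} of $B_1\cdots B_\ell$ \emph{targets}. Partition the pool into nested \emph{blocks}. A level-$1$ block holds one target, and a level-$(j+1)$ block is the union of $B_j$ level-$j$ blocks. The whole pool is the only block of level $\ell+1$. The level-$j$ blocks carry the label $w_j$, where $w_{\ell+1}=\#$ is a new letter. Let $\beta$ be the total number of blocks. By~\eqref{eq:par}, $\beta\le2|\mathcal X_r|2^{\Lambda/2}\le2^\Lambda$. Set $\Omega=\Lambda\beta^3$.

The first layer of the MDP is the hub. The second has one state per block and an idle state. The third has one state per target and an idle state. The transitions are as follows.
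\begin{itemize}
\item The actions at the hub are the letters of $\mathcal V^r\cup\{\#\}$. A block is drawn uniformly from all $\beta$ blocks. The agent moves there if the label of the block is the chosen letter, and to the idle state otherwise.
\item The actions at a level-$j$ block are its targets. The chosen target is reached with probability $\lambda_j\beta/\Omega$. Otherwise the agent moves to the idle state of the third layer.
\item Every other state has one action. The second idle layer state leads to the third, and the third layer leads to the hub.
\end{itemize}
This MDP is communicating. It can be built in time $2^{O(\Lambda)}=\exp(k^{O(k)}\log m)$.

The success probability at a block does not depend on the chosen target, so we may toss that coin at the start of the round. A round that reaches a block and has a successful coin is a \emph{token} for the block. When its label is played, a level-$j$ block gets a token with probability $\lambda_j/\Omega$. Each token visits one target of the block, and targets are visited in no other way.

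\subsubsection{Core of Proof, part (i)}
Take the word of length $\sigma^r$ from Lemma~\ref{lem:scs} and append $\#$. Play each of its letters for an independent Poisson number of rounds with mean $\Omega$. At a block, choose an unvisited target whenever there is one.

Fix a word $w$ and an embedding of $w\#$ in this schedule. For a level-$j$ block $b$ of its pool, let $\Pi_b$ count the tokens that $b$ receives during the period assigned to $w_j$. The $\Pi_b$ are independent Poisson variables, with mean $\lambda_j$ at level $j$. Define
\[
Z_b=\max\{0,M_b-\Pi_b\},
\]
where $M_b=1$ at level $1$, and otherwise $M_b$ is the sum of $Z$ over the children of $b$. By induction on $j$, at most $Z_b$ targets of $b$ are unvisited after its period.

We claim that $\E e^{Z_b}\le1+1/B_j$ at level $j$. We have $\E e^{M_b}\le e$, directly at level $1$ and by induction and independence at higher levels. Therefore
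\[
\E e^{Z_b}\le1+\E e^{M_b-\Pi_b}\le1+e^{1-(1-1/e)\lambda_j}\le1+1/B_j .
\]
At the top level, this shows that the pool remains uncovered with probability at most $1/B_1$. By~\eqref{eq:par}, all pools are covered with probability at least $1/2$. Repeating the schedule until this happens takes at most $2\Omega(\sigma^r+1)$ expected rounds.

There are at most $2\beta^2$ other pairs. Each can be executed in a given round with probability at least $1/\beta$, so they need at most $2\beta^3\le\Omega$ expected rounds in total. The hub is reached within two steps from any state. Hence $\tc\le2+3\Omega(2\sigma^r+3)\le16\,\Omega\sigma^r$.

\subsubsection{Core of Proof, part (ii)}
We embed the rounds in continuous time. Give each letter its own clock, carrying an independent Poisson process of rate $\Omega$. Mark its points with independent outcomes of the block draw and the coin. To play a round with a letter, advance the clock of that letter to its next point. \emph{Time} is the sum of all clock readings.

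The tokens of different blocks are then independent Poisson processes on the clocks of their labels, with rate $\lambda_j$ at level $j$. At any stopping time, the unread parts of these processes are again independent Poisson processes, independent of the past.

Put $\bar t=\sigma^r/24\le(2m)^k$. For a block $b$, count the tokens of $b$ and its ancestors in the first $\bar t$ units of their clocks. This count is Poisson with mean at most $\Lambda\bar t\le Q/6$. So it is below $Q$, except with probability at most $2^{-Q}$. Let $\mathcal G$ be the event that the count is below $Q$ for all blocks.

\emph{Step 1: a pool survives until its word has been played.} Fix $w=w_1\cdots w_\ell$. Let $\zeta$ be the earlier of $\bar t$ and the first time that the clock of one of $w_1,\dots,w_\ell$ reads $k/8$. Put $t_0=0$. Let $t_j$ be the earlier of $\zeta$ and the first time that the clock of $w_j$ has advanced by $1/8$ since $t_{j-1}$. These are stopping times. Let $\mathcal I_j$ be the event that, at time $t_{j-1}$, every level-$j$ block of the pool contains an unvisited target. The event $\mathcal I_1$ always holds.

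Suppose that $\mathcal I_j$ holds, with $j\le\ell$. At time $t_{j-1}$, designate one unvisited target in each level-$j$ block. Call a designated target \emph{missed} if:
\begin{itemize}
\item its level-$j$ block has no token in the next $1/8$ units of the clock of $w_j$; and
\item for each $i<j$, its level-$i$ block has no token in the next $k/8$ units of the clock of $w_i$.
\end{itemize}
Different designated targets involve different blocks, so these events are independent given the past. Each has probability
\[
\exp\Bigl(-\frac{\lambda_j}8-\frac k8\sum_{i<j}\lambda_i\Bigr)\ge e^{-\lambda_j/4}.
\]
By~\eqref{eq:par}, the number of missed targets in a level-$(j+1)$ block is binomial with mean at least $8Q$. By Chernoff's bound, it is at least $4Q$, except with probability at most $e^{-Q}$.

During $(t_{j-1},t_j]$, a missed target can be visited only through a token of its level-$(j+1)$ block or of an ancestor of that block. On $\mathcal G$ there are fewer than $Q$ such tokens. Hence $\mathcal I_{j+1}$ holds.

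We take a union bound over the blocks of all pools. Except with probability $\beta2^{1-Q}\le2^{\Lambda+1-Q}\le1/10$, the pool of every word $w$ has an unvisited target at that word's time $t_\ell$.

\emph{Step 2: some word has not been played.} Up to time $\bar t$, write down a letter of $\mathcal V^r$ whenever its clock reaches a positive multiple of $1/8$. The resulting word $y$ has $|y|\le8\bar t$. Let $\mathcal K$ be the set of letters of $\mathcal V^r$ whose clocks reach $k/8$ by time $\bar t$, so that $k|\mathcal K|\le8\bar t$.

Since $16\bar t<\sigma^r$, Lemma~\ref{lem:scs} gives a word $w\in\mathcal X_r$ that avoids $\mathcal K$ and is not contained in $y$. For this word, $\zeta=\bar t$. If $t_\ell<\bar t$, then the clock of $w_j$ advances by $1/8$ during $(t_{j-1},t_j]$ for each $j$, and so $y$ contains $w$. Therefore $t_\ell=\bar t$. By Step 1, some target is unvisited at time $\bar t$ with probability at least $9/10$.

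Finally, the number of rounds played by time $\bar t$ is Poisson with mean $\Omega\bar t$. It is at least $\Omega\bar t/2$ with probability at least $9/10$. That many rounds take $\Omega\sigma^r/16$ steps, which proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}
Starting at $o$, execute all pairs optimally and then return to $o$. This tour has expected length at most $2\tc\le\tau$. Because it is closed, its vector $x^{\rm c}$ of expected counts satisfies constraint 4.

Let $0=\theta_0<\dots<\theta_{S-1}$ be the times at which new states are visited. Independently of the tour, mark each positive time with probability $1/\tau$. For each level $j=0,\dots,L-1$, cut a copy of the tour at its end, at the marked times, and at every $\theta_p$ for which $2^j$ divides $p$.

Summing over levels, let $W_{uv}$ be the expected number of pieces from $u$ to $v$. Let $y^u_e$ be the expected number of executions of $e$ inside pieces that start at $u$. The cuts do not depend on the future, so $I^u_v$ is the expected number of arrivals at $v$ inside those pieces. At each level the pieces form a closed walk, so $z_u$ is the expected number of pieces that start at $u$. This gives constraint 1. Each arrival ends its piece with conditional probability at least $1/\tau$, and the $L$ copies have total expected length at most $L\tau$. This gives constraint 2.

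Suppose that $v$ is first visited at time $\theta_p$. Go from $0$ to $p$ by adding the powers of two in the binary expansion of $p$, largest first. An increment $2^j$ joins two consecutive multiples of $2^j$. The corresponding time interval is therefore tiled by level-$j$ pieces, separated only by marks.

Together these pieces form a walk from $o$ to $v$ that uses no piece twice. The expected number of its pieces is at most $L+2\tc/\tau\le2L$. Let $F^v_{uu'}$ be the expected number of them that go from $u$ to $u'$. This gives constraint 3.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsubsection{Prerequisites}
For a plan $x$, define
\begin{align*}
\Gamma_x(g)&=\sum_ix_i\,\E_{v\sim P_i}\bigl(g(v)-g(s_i)\bigr)^2\\
&=2\sum_ix_i\,g(s_i)\bigl(g(s_i)-P_ig\bigr).
\end{align*}
The second equality is balance applied to $g^2$.

\begin{lemma}\label{lem:green}
Let $x\ge\nu\bar x$ be a plan, with $\nu>0$. For all $s$ and $v$,
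\begin{equation}\label{eq:green}
\sum_{i:s_i=s}x_i\bigl(g^x_v(s)-P_ig^x_v\bigr)=\one\{s=v\}-\one\{s=o\}.
\end{equation}
Moreover, $0\le g^x_v\le4L/\nu$ and $\Gamma_x(g^x_v)\le8L/\nu$.
\end{lemma}

\begin{proof}
The case $v=o$ is trivial. Otherwise, write $g=g^x_v$. For $s\ne o$, \eqref{eq:green} is the first-step equation. The case $s=o$ follows because both sides sum to zero over $s$. Hence $\Gamma_x(g)=2g(v)$. By constraint 3 and Cauchy--Schwarz,
\begin{align*}
g(v)^2&=\Bigl(\sum_{u,u'}F^v_{uu'}\bigl(g(u')-g(u)\bigr)\Bigr)^2\\
&\le2L\,\Gamma_z(g)\le\frac{2L}{\nu}\Gamma_x(g)=\frac{4L}{\nu}g(v).
\end{align*}
Finally, $0\le g\le g(v)$ by the strong Markov property.
\end{proof}

\begin{lemma}\label{lem:phase}
Run a phase of a plan $x$ with $\eta\bar x\le x\le\kappa\bar x$. Except with probability at most $6Ne^{-\eta/(200L)}$,
\[
x/4\le Y\le3x/4\quad\text{and}\quad\max_v|\phi(v)|\le\sqrt{\eta\kappa}.
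\]
\end{lemma}

\begin{proof}
Fix a task $i$. Given that an excursion runs $i$, the number $Z$ of times that it does so is geometric. By Lemma~\ref{lem:green} and $x_i\ge\eta$, its mean $h$ satisfies
\[
h=1+x_iP_ig^x_{s_i}\le5Lx_i/\eta .
\]
Also $\E Z^p\le p!\,h^p$. The count $Y_i$ is a sum of copies of $Z$, whose number is Poisson with mean $x_i/(2h)$. For $\alpha=\pm1/(5h)$,
\[
\ln\E e^{\alpha(Y_i-x_i/2)}\le\frac{x_i}{2h}\sum_{p\ge2}5^{-p}=\frac{x_i}{40h}.
\]
Hence $|Y_i-x_i/2|\ge x_i/4$ has probability at most $2e^{-x_i/(40h)}\le2e^{-\eta/(200L)}$. There are at most $2N$ tasks.

A phase is a closed walk, so its origins and its end states agree as multisets. Thus $\phi(v)$ is the sum, over the executed tasks, of $\bar g_v(\text{end state})-P_i\bar g_v$. These are martingale differences bounded by $4L$. On the event $Y\le x$, their conditional variances sum to at most $\kappa\Gamma_{\bar x}(\bar g_v)\le8L\kappa$.

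We use Freedman's inequality~\cite{freedman}. For increments bounded by $R$, the probability of a deviation of size $a$ with accumulated variance at most $V$ is at most $2e^{-a^2/(2V+2Ra)}$. For $a=\sqrt{\eta\kappa}\le\kappa$, this is at most $2e^{-\eta/(24L)}$. A union bound over the $S\le N$ states completes the proof.
\end{proof}

\subsubsection{Core of Proof}
By Lemma~\ref{lem:lp}, $\tau\le4\tc$, which gives the stated order of $\epsilon$. Since $\log\tc$ is polynomial in the input size, the algorithm solves polynomially many linear programs and linear systems. We may assume that $\epsilon<1$, so that $\eta L\tau\le n$.

\emph{The update preserves balance.} By~\eqref{eq:green}, the functions $\bar g_v$, $v\ne o$, together with the constant function form a basis of $\mathbb R^S$. Let $x'$ be the result of line 9. Since $x$ and $\bar x$ are balanced and $\phi(o)=0$, \eqref{eq:green} gives
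\[
\sum_ix'_i\bigl(\bar g_v(s_i)-P_i\bar g_v\bigr)=-\phi(v)+\phi(v)-\phi(o)=0 .
\]

\emph{The plan shrinks.} Initially $\eta\bar x\le x\le\kappa\bar x$. Suppose that this holds before an iteration, and that the event of Lemma~\ref{lem:phase} occurs. The coefficient of $\bar x_i$ in line 9 then lies between $\eta$ and $5\sqrt{\eta\kappa}\le\kappa/8$. Also $0\le x-Y\le3\kappa\bar x/4$. Hence $\eta\bar x\le x'\le7\kappa\bar x/8$, and the invariant is preserved. There are at most $11\ln(2n)$ phases. By the choice of $\eta$, all of them satisfy Lemma~\ref{lem:phase} with probability at least $1-\delta/2$. Assume that they do.

\emph{The counts are right.} When the loop ends, the remaining plan is at most $1600\eta\bar x$. The counts of the last phase lie between $1600\eta\bar x$ and $4800\eta\bar x$. Telescoping line 9 shows that the total task counts satisfy
\[
(1-\epsilon)nd\le Y^{\rm tot}\le(1-\epsilon)nd+\Xi\bar x .
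\]
Here $\Xi=4801\eta+5\sum\sqrt{\eta\kappa}$, summed over the iterations. The series is geometric, so $L\tau\,\Xi=O(\sqrt{\eta L\tau n})$.

\emph{The budget is respected.} Let $Z$ be the duration of a link $i$, and let $\alpha=1/(2\tau)$. Given $Z>t$, the remainder $Z-t$ is dominated by a geometric variable with mean $\tau$. Therefore $\E[e^{\alpha(Z-t)}\mid Z>t]\le2$. From $e^{\alpha Z}-1\le\alpha\sum_{t=0}^{Z-1}e^{\alpha(Z-t)}$ we get
\[
\E e^{\alpha Z}\le1+2\alpha c_i\le e^{2\alpha c_i}.
\]
So the product of $e^{\alpha(Z-2c_i)}$ over the executed links is a supermartingale. With probability at least $1-\delta/2$, the links take at most twice the sum of their mean durations, plus $2\tau\ln(2/\delta)$.

The vector $d$ is supported on pairs, which take one step each. The algorithm thus finishes within
\[
(1-\epsilon)n+6L\tau\,\Xi+2\tau\ln(2/\delta)
\]
steps. This is at most $n$ when $C_1$ is large enough. Hence $T(n)\ge(1-\epsilon)nd$ with probability at least $1-\delta$.\qed

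\end{document}
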